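# Shortest Distance Means Fewest Parameters in Overparameterized Nonlinear Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Overparameterized models often fit their data close to a random initialization. This distance has been proposed as a measure of simplicity, in place of the classical parameter count. We show that the two measures agree. Let $\Gamma$ be the distance from a Gaussian initialization to the weights that reach a given loss, and let $m$ be the number of random directions that must be trained to reach it. Gordon's inequality gives $m\gtrsim\Gamma^2$, and its standard converses require convexity. Up to an arbitrarily small slack, we prove $m=\tilde{\mathcal O}(\Gamma^2)$ for polynomial models. We prove the same for fixed-depth networks with activations such as tanh or GELU, on any dataset, for $\Gamma^2$ as large as the width. The main step holds for every model: a set of Gaussian measure $e^{-K}$ is met by a random subspace of dimension $\mathcal O(1+K)$, which is optimal. For ReLU networks with one hidden layer the law changes to $m\lesssim\Gamma^6$, and the exponent is sharp.**

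## I. Introduction

Consider a dataset $(x_i,y_i)_{i=1}^n$ in $\mathbb R^d\times\mathbb R$, a continuous model $f$ with weights $\theta\in\mathbb R^p$, and the loss

$$\mathcal L(\theta)=\frac12\sum_{i=1}^n\big(y_i-f(x_i,\theta)\big)^2 .$$

Training starts from a sample $\theta_0$ of $\gamma=\mathcal N(0,I_p)$ and seeks a point of $S(\varepsilon)=\{\theta:\mathcal L(\theta)\le\varepsilon\}$, which we assume is nonempty.

Classically, an explanation of the data is simple if it has few parameters. For $p>n$, Oymak [16] proposed the distance to initialization as a proxy for simplicity, motivated by conditions under which gradient descent nearly minimizes that distance [17]. We ask whether the proxy is correct. To this end we compare three quantities.

- The *shortest distance* is $\Gamma(\varepsilon)=\mathbb E\operatorname{dist}(\theta_0,S(\varepsilon))$.
- The *number of parameters* $m(\varepsilon)$ is the least $m$ for which, with probability at least $1/2$ over a standard Gaussian matrix $G\in\mathbb R^{p\times m}$, some unit vector $z\in\mathbb R^m$ satisfies $\mathcal L(Gz)\le\varepsilon$.
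- The *description length* is $K(\varepsilon)=\log(1/\gamma(S(\varepsilon)))$.

In the second definition only $z$ is trained, and every fixed $z$ gives a standard initialization. In the first, Gaussian concentration shows that the realized distance lies more than $t$ above its mean with probability at most $e^{-t^2/2}$, and likewise below. A single successful run of gradient descent therefore bounds $\Gamma(\varepsilon)$ with high probability. We write $\bar\Gamma=\Gamma(\varepsilon)+2$, so the realized distance is at most $\bar\Gamma$ with probability at least $3/4$.

Our main result is that, up to logarithmic factors and a small slack in $\varepsilon$,

$$\Gamma^2\;\approx\;m\;\approx\;K. \tag{1}$$

The second relation needs essentially no assumptions. We prove the first for polynomial models, and for networks with an analytic activation $\phi$ and $L$ hidden layers of width $k$,

$$u^1=W_1x,\qquad u^{\ell+1}=\frac{W_{\ell+1}\phi(u^\ell)}{\sqrt k},\qquad f(x,\theta)=u^{L+1}\in\mathbb R. \tag{2}$$

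Here $\theta$ contains all the layers. The result covers distances up to order $\sqrt k$, at which every hidden unit can change by a constant. For $L=1$ it covers all distances.

Throughout, $A_r=\{\theta:\operatorname{dist}(\theta,A)\le r\}$, and $\|\cdot\|$ is the Euclidean or spectral norm. The value of a constant $C$ may change between lines.

## II. Related works

**Training in random subspaces:** The quantity $m$ is a normalized form of the intrinsic dimension that Li et al. [13] measured experimentally. Larsen et al. [12] bound intrinsic dimension from below through Gordon's escape theorem [9]. Matching upper bounds are known for convex problems [2], [18]. They rest on convexity, which the solution sets of networks lack. For arbitrary sets of measure $e^{-K}$, Klartag and Regev [11] use hypercontractivity to show that random subspaces of dimension $\mathcal O(K^3)$ sample the set accurately. If one only asks for an intersection, the direct second moment argument gives $\mathcal O(K^2)$. Theorem 1 obtains $\mathcal O(K)$. Its proof borrows Brownian localization from Eldan [8], and the dichotomy between structured and spread sets from work on sunflowers [1].

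**Volume of the solution set:** The length $K$ controls PAC-Bayes bounds for randomly sampled interpolators [19]. For finite networks it has been bounded when a small teacher explains the data [6], [14]. We assume no teacher. Daniely and Granot [7] bound the covering numbers of smooth networks near reference weights, and we adapt their unbiased estimators. Their descriptions are not themselves networks in a random subspace, and they do not bound $K$.

**Tubes around algebraic sets:** Lemma 1 combines the tube formula, Crofton's formula and Bézout's theorem. This combination is used in [3], [5] for dimension-dependent upper bounds on tube volumes, whereas we need a dimension-free lower bound. The first-order case of our curvature estimate corresponds to Kane's bound on Gaussian surface area [10].

## III. Overparameterized Models with Few Parameters

Linear regression already exhibits (1). Suppose the data matrix has rank $n$, and let $\theta^\dagger$ be the minimum-norm interpolant. The squared distance from $\theta_0$ to $S(0)$ has mean $n+\|\theta^\dagger\|^2$. For $m>n$, the shortest $z$ with $Gz\in S(0)$ has squared norm distributed as $\|\theta^\dagger\|^2/\chi^2_{m-n+1}$. A unit solution thus appears at $m\approx n+\|\theta^\dagger\|^2$.

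For nonlinear models, standard arguments give two lower bounds on $m$.

**Proposition 1.** *Let $m=m(\varepsilon)$. Then $\Gamma(\varepsilon)\le\sqrt m+2$. If $\mathcal L$ is $\beta$-Lipschitz on the ball of radius $R=\sqrt p+\sqrt m+2$, then for every $\zeta>0$,*

$$K(\varepsilon+\zeta)\le m\log(1+2\beta R/\zeta)+\log4.$$

*Proof.* For unit vectors $u,z$, consider the processes $u^TGz+g_0$ and $u^T\theta_0+z^Tg$, where $g_0,g$ are further independent standard Gaussians. Their covariances differ by $(1-z^Tz')(1-u^Tu')\ge0$, which vanishes when $z=z'$. Subtract $u^Ta$ from both, with $a$ in a compact set $A$. Under these covariance conditions, Gordon's inequality [9] states that $\min_{z,a}\max_u$ is stochastically larger for the first process. Hence

$$\mathbb E\min_z\operatorname{dist}(Gz,A)\ge\mathbb E\operatorname{dist}(\theta_0,A)-\sqrt m .$$

This extends to $A=S(\varepsilon)$ by exhaustion. The minimum on the left is then $1$-Lipschitz in $G$ and vanishes with probability at least $1/2$, so its mean is at most $2$.

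For the second claim, with probability at least $1/4$ a solution $z$ exists and $\|G\|\le R$. Round $z$ to a $\zeta/(\beta R)$-net of the sphere and take a union bound. □

The next theorem reverses the second bound, with no assumption on the set. Let $g_1,g_2,\dots$ be independent samples of $\gamma$. Define $N(A)$ as the first $m$ such that $\sum_{i\le m}z_ig_i\in A$ for some unit vector $z$.

**Theorem 1.** *There is an absolute constant $C$ such that, in every dimension, every closed set $A$ obeys*

$$\mathbb E N(A)\le C\Big(1+\log\frac1{\gamma(A)}\Big).$$

*Consequently, every model satisfies $m(\varepsilon)\le C(1+K(\varepsilon))$.*

Half-spaces show that the order is optimal. Applied to cones, the theorem says that a closed subset of the sphere of measure $e^{-K}$ is met by a random subspace of dimension $\mathcal O(1+K)$ with probability $0.99$.

*Proof.* Let $T_\rho h(w)=\mathbb Eh(\rho w+\sqrt{1-\rho^2}g)$, and let $\|\cdot\|_q$ denote the $L^q(\gamma)$ norm. We use the forward and reverse hypercontractive inequalities [15], [4]. For standard Gaussian vectors $u,w$ with correlation $\rho\in[0,1]$, and functions $F_1,F_2\ge0$, they state

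$$\|F_1\|_{1-\rho}\|F_2\|_{1-\rho}\le\mathbb EF_1(u)F_2(w)\le\|F_1\|_{1+\rho}\|F_2\|_{1+\rho}. \tag{3}$$

Let $\Psi(K)$ be the supremum of $\mathbb EN(A)$ over closed sets with $\gamma(A)\ge e^{-K}$. Testing the $g_i$ one at a time gives $\Psi(K)\le e^K$. We will show that, for $K\ge9$ and $J=\sqrt K$,

$$\Psi(K)\le\max\big\{5000K,\ \Psi(J+\log64K)+\Psi(K-J)\big\}. \tag{4}$$

Fix such a set $A$, and let $h=\mathbf 1_A/\gamma(A)\le e^K$.

*Step 1: Splitting the problem.* For $0<t\le1/2$ define the closed sets

$$A^{t,w}=\{w':\sqrt t\,w+\sqrt{1-t}\,w'\in A\},\qquad U_t=\{w:\gamma(A^{t,w})\ge e^J\gamma(A)\}.$$

Suppose $\gamma(U_t)\ge e^{-J}/(64K)$ for some $t$. Draw vectors until a unit combination $w$ lies in $U_t$, taking the lexicographically first coefficient vector. Then draw fresh vectors until a unit combination $w'$ of these lies in $A^{t,w}$. The point $\sqrt t\,w+\sqrt{1-t}\,w'\in A$ is a unit combination of all the vectors drawn. This gives the second term in (4).

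From now on, assume $\gamma(U_t)<e^{-J}/(64K)$ for all $t\le1/2$.

*Step 2: Half of the Gaussian typically reveals little.* Let $B_t$ be Brownian motion in $\mathbb R^p$. Put $M(t,x)=\mathbb Eh(x+\sqrt{1-t}\,g)$ and $M_t=M(t,B_t)$. This is a martingale with $M_0=1$ and $\mathbb P(M_t\ge e^J)=\gamma(U_t)$.

If a probability density relative to $\gamma$ is at most $e^K$, its mean $b$ satisfies $e^{\|b\|^2}\le e^{K+\|b\|^2/2}$ by Jensen's inequality. Now $\sqrt{1-t}\,\nabla M/M$ is the mean of the density $g\mapsto h(x+\sqrt{1-t}\,g)/M$. Therefore $\|\nabla M\|^2\le4KM^2$ whenever $M\ge1$ and $t\le1/2$.

Choose a convex $C^2$ function $\Phi$ that vanishes on $[0,e^J]$, with $\Phi''$ supported on $[e^J,2e^J]$, bounded by $2e^{-J}$, and of integral one. Then $\Phi(x)\ge x/2$ for $x>4e^J$. Itô's formula gives

$$\mathbb E\Phi(M_{1/2})=\frac12\int_0^{1/2}\mathbb E\big[\Phi''(M_t)\|\nabla M(t,B_t)\|^2\big]dt\le16Ke^J\int_0^{1/2}\gamma(U_t)\,dt\le\frac18 .$$

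Thus the event $E=\{M_{1/2}\le4e^J\}$ satisfies $\mathbb E[h(B_1)\mathbf 1_{E^c}]=\mathbb E[M_{1/2}\mathbf 1_{E^c}]\le1/4$.

*Step 3: From a typical bound to a second moment.* Set

$$h'(v)=h(v)\,\mathbf 1\{\mathbb P(E\mid B_1=v)\ge1/2\}.$$

By Markov's inequality, $1/2\le\|h'\|_1\le1$. Let $u=\sqrt5B_{1/5}$ and take any $F\ge0$ with $\|F\|_2=1$. Conditionally on $B_1$, the Gaussian vectors $B_{1/5}$ and $B_{1/2}$ have correlation $1/2$. So the left side of (3) gives

$$\mathbb E[F(u)^2\mathbf 1_E\mid B_1]\ge\mathbb E[F(u)\mid B_1]^2\,\mathbb P(E\mid B_1)^2 .$$

Apply Cauchy–Schwarz, then this inequality, then the martingale property:

$$\begin{aligned}\big(\mathbb E\,h'(B_1)F(u)\big)^2&\le\mathbb E\big[h'(B_1)\,\mathbb E[F(u)\mid B_1]^2\big]\\&\le4\,\mathbb E[h(B_1)F(u)^2\mathbf 1_E]=4\,\mathbb E[M_{1/2}F(u)^2\mathbf 1_E]\le16e^J.\end{aligned}$$

By duality, $h''=T_{1/\sqrt5}h'$ obeys $\|h''\|_2^2\le16e^J\le e^{2J}$.

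*Step 4: Hitting the set.* Take $m=\lceil200K\rceil$, and let $X$ be the average of $h'(Gz)$ over unit vectors $z\in\mathbb R^m$. Then $\mathbb EX\ge1/2$ and $\mathbb EX^2=\mathbb E\langle h',T_\rho h'\rangle$, where $\rho$ is the inner product of two independent uniform unit vectors.

The Hermite expansion shows $\langle h',T_\rho h'\rangle\le\langle h',T_{|\rho|}h'\rangle\le e^K$. For $|\rho|\le1/5$, the right side of (3) and interpolation between $L^1$ and $L^2$ give

$$\langle h',T_{|\rho|}h'\rangle=\langle h'',T_{5|\rho|}h''\rangle\le\|h''\|_{1+5|\rho|}^2\le e^{20J|\rho|}.$$

Since $\mathbb Ee^{a\rho}\le e^{a^2/2m}$ for all $a$, we obtain

$$\mathbb EX^2\le2e^{200J^2/m}+2e^{K-m/50}\le6 .$$

Hence $\mathbb P(X>0)\ge1/24$. Repeating with independent blocks gives $\mathbb EN(A)\le24m\le5000K$, which proves (4).

*Step 5: Solving the recursion.* Let $H(K)=K-\sqrt K$, so that $H(K)\ge K/4$ for $K\ge2$. Choose $K_0\ge9$ such that, for $K\ge K_0$, both arguments of $\Psi$ on the right of (4) lie in $[2,K-1]$ and $1+\log64K\le K^{1/4}$. For these $K$,

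$$H(J+\log64K)+H(K-J)\le K+\log64K-K^{1/4}-(\sqrt K-1)\le H(K).$$

Pick $C\ge20000$ with $e^K\le CH(K)$ on $[2,K_0]$. Induction on $\lceil K\rceil$ yields $\Psi(K)\le CH(K)$ for all $K\ge2$. The bound on $m(\varepsilon)$ follows from Markov's inequality. □

To close the circle in (1), we must turn a short distance into a large volume. This fails for general sets, since a fine lattice is close to every point. Bounded degree rules out such behavior.

**Lemma 1.** *Let $A=\{P\le0\}$ for a polynomial $P$ of degree at most $D\ge1$. For $0<\delta\le r$ and every integer $M\ge(60Dr)^2$,*

$$\gamma(A_r)\le(4r/\delta)^M\gamma(A_\delta)+e^{-M}.$$

*Proof.* Where $\nabla P(x)\ne0$, put $\nu=\nabla P/\|\nabla P\|$, $\Pi=I-\nu\nu^T$, $\Sigma=\Pi\nabla^2P\,\Pi/\|\nabla P\|$ and $h=x^T\nu$. Expand

$$V_x(t)=\int_0^t\det(I+u\Sigma)e^{-uh}\,du=\sum_{i\ge1}a_i(x)t^i .$$

Let $\mu_s$ be surface measure on $\{P=s\}$, weighted by the Gaussian density. We first prove that, for almost every $s$ and all $i$,

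$$\int|a_i|\,d\mu_s\le(2eD/\sqrt i)^i. \tag{5}$$

Write $j=i-1$, and let $G_j$ be a $p\times j$ standard Gaussian matrix. By Cauchy–Binet, an $l\times l$ principal minor of $G_j^T\Sigma G_j$ has mean $l!$ times the coefficient of $u^l$ in $\det(I+u\Sigma)$. Summing over principal minors gives

$$i!\,a_i=\mathbb E\det(G_j^T\Sigma G_j-hI_j). \tag{6}$$

*Step 1: Curvature of a slice.* Let $Q$ be a polynomial of degree at most $D$ on $\mathbb R^{j+2}$, with spherical gradient $v(z)=\nabla Q-(z^T\nabla Q)z$. Consider the $j$-dimensional manifold $Z=\{\|z\|=1,\ Q=s,\ v\ne0\}$. Its normal map $v/\|v\|$ has Jacobian

$$\kappa=\|v\|^{-j}\,\Big|\det\big(\nabla^2Q-(z^T\nabla Q)I\big)\big|_{T_zZ}\Big|.$$

Let $\omega_j$ be the area of the unit $j$-sphere. By Crofton's formula, $\int_Z\kappa$ equals $\omega_j/2$ times the mean number of points of $\{\kappa\neq0\}$ whose normal lies on a random great circle. Almost surely these intersections are transversal. They are then nondegenerate solutions of $\|z\|^2=1$, $Q=s$ and $j$ linear equations in $v(z)$. Bézout's theorem allows at most $2D(D+1)^j$ of them, so $\int_Z\kappa\le\omega_j(2D)^i$. By the coarea formula, every interval $\mathcal I$ satisfies

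$$\int_{\|z\|=1}\mathbf 1\{Q\in\mathcal I\}\,\|v\|\,\kappa\,dz\le|\mathcal I|\,\omega_j(2D)^i .$$

*Step 2: Averaging over slices.* Take $Q(z)=P(G_{j+2}z)$ and take expectations. By rotation invariance we may fix $z=e_1$. Write $G_{j+2}=[x,G']$ and $\xi=G'^T\nu$. Given $x$, the vector $\xi\sim\mathcal N(0,I_{j+1})$ is independent of $\Pi G'$. Moreover $v=\|\nabla P\|\xi$ and $T_zZ=\xi^\perp$, on which $G'$ agrees with $\Pi G'$. So $\|v\|\kappa$ is distributed as

$$\|\nabla P(x)\|\,\|\xi\|^{1-j}\,|\det(G_j^T\Sigma G_j-hI_j)|,$$

with $G_j$ independent of $\xi$. Using (6) and the coarea formula in $\mathbb R^p$,

$$\omega_{j+1}\,\mathbb E\|\xi\|^{1-j}\int_{\mathcal I}\int i!\,|a_i|\,d\mu_s\,ds\le|\mathcal I|\,\omega_j(2D)^i .$$

Polar coordinates give $\mathbb E\|\xi\|^{1-j}=\omega_j(2\pi)^{-i/2}$. They also give $(2\pi)^{i/2}/\omega_{j+1}=\frac12\mathbb E|g|^i\le i^{i/2}$ for a scalar standard Gaussian $g$. Since $i!\ge(i/e)^i$ and $\mathcal I$ is arbitrary, (5) follows.

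*Step 3: Extrapolation.* As $s\downarrow0$, the closed neighborhoods of $\{P\le s\}$ decrease to those of $A$. We may therefore replace $A$ by $\{P\le s\}$, where $s$ is a regular value obeying (5).

For a boundary point $x$, let $t_x=\sup\{t:\operatorname{dist}(x+t\nu,A)=t\}$. The map $(x,t)\mapsto x+t\nu$ is injective on $\{0<t<t_x\}$ and covers $A^c$ up to a null set. Its Jacobian there is $\det(I+t\Sigma)$, which is nonnegative because $x$ is a nearest point. Let $\chi$ be a random variable with $\mathbb P(\chi>t)=e^{-t^2/2}$. Changing variables gives, for every $r>0$,

$$\gamma(A_r)=\gamma(A)+\mathbb E\int V_x\big(\min(r,t_x,\chi)\big)\,d\mu_s. \tag{7}$$

Put $\lambda=\delta/r$, $b=\min(r,t_x,\chi)$ and $E_x=\sum_{i>M}|a_i|r^i$. The function $V_x$ is nondecreasing on $[0,b]$. Hence, on $[0,\lambda b]$, its Taylor polynomial of degree $M$ is at most $V_x(\lambda b)+\lambda^ME_x$ in absolute value. By Chebyshev's extremal inequality, the maximum modulus of a polynomial of degree $M$ grows by at most $(4/\lambda)^M$ from $[0,\lambda b]$ to $[0,b]$. Thus

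$$V_x(b)\le(4/\lambda)^MV_x\big(\min(\delta,t_x,\chi)\big)+(4^M+1)E_x .$$

By (5), the last term integrates to at most $(4^M+1)\sum_{i>M}(4e)^{-i}\le e^{-M}$. Now apply (7) at $r$ and at $\delta$. □

Together with Theorem 1, this yields a converse to Gordon's bound without convexity.

**Theorem 2.** *Suppose $\mathcal L$ is a polynomial in $\theta$ of degree at most $D$, and let $0<\delta\le1$. If*

$$m\ge CD^2\bar\Gamma^2\log(\bar\Gamma/\delta),$$

*then with probability at least $1/2$ some unit $z\in\mathbb R^m$ has $\operatorname{dist}(Gz,S(\varepsilon))\le\delta$. The constant $C$ is absolute.*

*Proof.* Apply Lemma 1 to $A=S(\varepsilon)$, with $r=\bar\Gamma$ and $M=\lceil(60D\bar\Gamma)^2\rceil$. It gives $\gamma(A_\delta)\ge\frac14(\delta/4\bar\Gamma)^M$. Then apply Theorem 1 to $A_\delta$. □

This covers matrix and tensor factorization, phase retrieval, and polynomial networks with arbitrary weight sharing. The dimension, the sample size and the conditioning of the Jacobian enter only through $\bar\Gamma$.

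**Implications for generalization:** Fix $m$ and $G$ independently of an i.i.d. sample. Suppose the per-sample loss takes values in $[0,1]$ and is $\beta$-Lipschitz on the ball of radius $\|G\|$. A net and Hoeffding's inequality bound the generalization gap of all the models $Gz$ by $\mathcal O\big(\sqrt{m\log(2+n\beta\|G\|)/n}\big)$. With $m=\tilde{\mathcal O}(\bar\Gamma^2)$, this is the rate $\Gamma/\sqrt n$ suggested in [16]. For the solution $Gz$, it follows from ordinary parameter counting.

## IV. Applications to Neural Nets

We now turn to the networks (2), under the condition on the activation used in [7].

**Assumption 1.** *For some $b\ge1$, we have $|\phi(0)|\le b$ and $|\phi^{(r)}(u)|\le r!\,b^r$ for all $r\ge1$ and $u\in\mathbb R$.*

By Cauchy's estimates, this holds when $\phi'$ is bounded and holomorphic on a strip around the real axis. Examples are tanh, sigmoid, softplus, SiLU and GELU.

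**Theorem 3.** *Suppose Assumption 1 holds and $\|x_i\|\le1$ for all $i$. Let $\varepsilon\ge0$, $0<\zeta\le1$ and $\Lambda=\log\big(nkd\,\bar\Gamma(2+\varepsilon)/\zeta\big)$. Then*

$$m(\varepsilon+\zeta)+K(\varepsilon+\zeta)\le C\,\bar\Gamma^2\Big(1+\frac{\bar\Gamma^2+\log n}{k}\Big)^{L-1}\Lambda^{3L+1},$$

*where $C$ depends only on $b$ and $L$.*

With Proposition 1, this establishes (1). The labels are arbitrary, and the inputs need not be separated.

Preactivations can be as large as $\bar\Gamma$, so a single polynomial approximation of $\phi$ would have too high a degree. Instead we expand $\phi$ around centers estimated from noisy copies of the weights, and then condition on those copies. We use the following consequence of Cauchy–Schwarz for Gaussian shifts:

$$\mathcal N(a,I)(E)\ge\tfrac12\quad\Longrightarrow\quad\mathcal N(a',I)(E)\ge\tfrac14e^{-\|a-a'\|^2}. \tag{8}$$

*Proof.* By Theorem 1, it suffices to bound $K(\varepsilon+\zeta)$. Set $t=\sqrt{2\log(4(n+L))}$, $R=\sqrt p+t+\bar\Gamma$ and $B=2+(t+\bar\Gamma)/\sqrt k$. Let $S$ consist of those $\theta\in S(\varepsilon)$ for which

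$$\|\theta\|\le R,\qquad\max_i\|W_1x_i\|\le B\sqrt k,\qquad\|W_\ell\|\le B\sqrt k\quad(2\le\ell\le L).$$

With probability at least $3/4$, the point $\theta_0$ satisfies these bounds with $\bar\Gamma$ to spare. Hence $\gamma(S_{\bar\Gamma})\ge1/2$.

*Step 1: Polynomial surrogates.* Let $\rho=1/(8b)$, and consider an array of centers $c^\ell_i\in(\rho\mathbb Z)^k$ for $\ell\le L$ and $i\le n$. Replace each activation in (2) by its Taylor polynomial of degree $q$ at the corresponding center. Call the resulting preactivations $\tilde u^\ell_i$ and the resulting loss $\tilde{\mathcal L}$.

Within $4\rho$ of its center, each Taylor polynomial has error at most $2^{-q}$. Suppose $\|\theta\|\le2R$, and $\|\tilde u^j_i-c^j_i\|_\infty\le4\rho$ for all $j<\ell$. The errors $e_j=\|u^j_i-\tilde u^j_i\|$ then obey $e_1=0$ and $e_{j+1}\le2bR(e_j+2^{-q})$. Therefore

$$\|u^\ell_i-\tilde u^\ell_i\|\le(4bR)^L2^{-q}. \tag{9}$$

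Let $\eta=\zeta/(16\sqrt{n(1+\varepsilon)})$. If the loss is at most $1+\varepsilon$, changing each output by at most $\eta$ raises it by at most $\zeta/4$. Choose $q\le C\Lambda$ such that the right side of (9) is at most $\min(\eta,\rho/4)$, and $(1+\varepsilon)(1+nkL)4^{-q}\le\zeta/4$. Define

$$P_c=\tilde{\mathcal L}-\varepsilon-\frac\zeta2+(1+\varepsilon)\Big[\Big(\frac{\|\theta\|}{2R}\Big)^{2q}+\sum_{\ell\le L,\,i\le n,\,a\le k}\Big(\frac{\tilde u^\ell_{ia}-c^\ell_{ia}}{4\rho}\Big)^{2q}\Big].$$

This polynomial has degree at most $D=2(q+1)^L$. Call $c$ *accurate* for $\theta$ if $\|u^\ell_i-c^\ell_i\|_\infty\le\rho$ for all $\ell\le L$ and all $i$. The set $A(c)=\{P_c\le0\}$ has two properties.

(a) If $\theta\in S$ and $c$ is accurate for $\theta$, then $\theta\in A(c)$. Indeed, induction with (9) puts every $\tilde u^\ell_{ia}$ within $2\rho$ of its center, and gives $\tilde{\mathcal L}\le\varepsilon+\zeta/4$.

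(b) $A(c)_\delta\subset S(\varepsilon+\zeta)$ for $\delta=\eta/(CR)^{L+1}$. Indeed, on $A(c)$ the bracket is at most $1$ and $\tilde{\mathcal L}\le\varepsilon+\zeta/2$. So (9) gives $\mathcal L\le\varepsilon+3\zeta/4$ there. Each output is $(CR)^{L+1}$-Lipschitz on the ball of radius $3R$, which accounts for the neighborhood.

*Step 2: Estimating the centers.* Let $s=(\rho/8)(8bB)^{1-L}$. Suppose we observe $Y$, a list of $T\le C\Lambda^L$ independent copies of $\theta+sg$ with $g\sim\gamma$. We construct a rule $c(Y)$ that is accurate with probability at least $1/2$ for each $\theta\in S$.

We proceed layer by layer, always with fresh copies. Suppose the centers below layer $\ell$ are accurate, and drop the input index. Define unbiased estimators $U^j$ of $\tilde u^j$, for $j\le\ell$, by

$$U^1=\hat W_1x,\qquad H^j=\sum_{r=0}^q\frac{\phi^{(r)}(c^j)}{r!}\prod_{l=1}^r(U^{j,l}-c^j),\qquad U^{j+1}=\frac{\hat W_{j+1}H^j}{\sqrt k}.$$

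The products are coordinatewise, the $U^{j,l}$ are independent copies of $U^j$, and each $\hat W$ comes from a new observation. One estimator uses at most $(q+1)^{L-1}$ observations.

We claim that $\sigma_j=\|\operatorname{Cov}U^j\|^{1/2}$ is at most $s(8bB)^{j-1}\le\rho/8$. This is clear for $j=1$. Assume it for some $j<\ell$. Write $\Sigma=\operatorname{Cov}U^j$ and $\mu=\tilde u^j-c^j$, so that $\|\mu\|_\infty\le2\rho$. In terms of entrywise powers, a product of $r$ copies has covariance $(\Sigma+\mu\mu^T)^{\circ r}-(\mu\mu^T)^{\circ r}$. Expanding, and using Schur's bound $\|\Sigma^{\circ l}\|\le\|\Sigma\|^l$, its norm is at most

$$(\sigma_j^2+4\rho^2)^r-(4\rho^2)^r\le r\sigma_j^2(2b)^{2-2r}.$$

Summing standard deviations over $r$ gives $\|\operatorname{Cov}H^j\|^{1/2}\le4b\sigma_j$. The definition of $S$ gives $\|\phi(u^j)\|\le(2bB)^j\sqrt k$. Together with (9), these bounds yield $(\mathbb E\|H^j\|^2/k)^{1/2}\le2(2bB)^j$. Finally,

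$$\operatorname{Cov}U^{j+1}=\frac{W_{j+1}(\operatorname{Cov}H^j)W_{j+1}^T}{k}+\frac{s^2\,\mathbb E\|H^j\|^2}{k}I .$$

Hence $\sigma_{j+1}\le4bB\sigma_j+2s(2bB)^j\le s(8bB)^j$, which proves the claim.

By Chebyshev's inequality, each coordinate of $U^\ell$ is within $\rho/4$ of its mean with probability at least $3/4$. Take the coordinatewise median of $\lceil8\log(2nkL)\rceil$ repetitions, and round it to $\rho\mathbb Z$ to define $c^\ell$. By Hoeffding's inequality and (9), layer $\ell$ is then accurate on all inputs except with probability $1/(2L)$.

*Step 3: Conditioning.* Now generate $Y$ from $\theta_0\sim\gamma$, and put $\tau=T/s^2\le C\Lambda^LB^{2L-2}$. Suppose some $\theta\in S$ lies within $\bar\Gamma$ of $\theta_0$. By (8), the array $c(Y)$ is still accurate for $\theta$ with probability at least $e^{-\tau\bar\Gamma^2}/4$. By (a), the random set $A=A(c(Y))$ therefore satisfies

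$$\mathbb P(\theta_0\in A_{\bar\Gamma})\ge e^{-\tau\bar\Gamma^2}/8 .$$

Given $Y$, the set $A$ is fixed and $\theta_0$ is Gaussian with covariance $I/(1+\tau)$. After an affine change of variables, Lemma 1 applies with $M=\lceil(60D\bar\Gamma)^2(1+\tau)\rceil$. Averaging over $Y$ and using (b),

$$2e^{-M}\le e^{-\tau\bar\Gamma^2}/8\le(4\bar\Gamma/\delta)^M\gamma(S(\varepsilon+\zeta))+e^{-M}.$$

Thus $K(\varepsilon+\zeta)\le M\log(4e\bar\Gamma/\delta)\le C\bar\Gamma^2B^{2L-2}\Lambda^{3L+1}$. □

The ReLU network studied in [16] obeys a different law.

**Theorem 4.** *Let $L=1$, $\phi(u)=\max(u,0)$ and $\|x_i\|=1$ for all $i$. For $0<\zeta\le1$,*

$$m(2\varepsilon+n\zeta^2)+K(2\varepsilon+n\zeta^2)\le C\,\bar\Gamma^6/\zeta^4,$$

*where $C$ is absolute. The exponent $6$ cannot be lowered: for every small $\alpha>0$, there are a dataset with $n=3$, $d=2$ and a width for which*

$$\Gamma(0)\le C\alpha^{-1/2},\qquad K(3)\ge\frac{\alpha^{-3}}8,\qquad m(2)\ge\frac{\alpha^{-3}}{C\log(1/\alpha)}.$$

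*Proof. Upper bound.* Fix an input and write $f=k^{-1/2}\sum_jv_j\phi(u_j)$. A superscript $0$ denotes values at $\theta_0$. Suppose $\|\theta-\theta_0\|\le\bar\Gamma$, and let $\theta'=\sqrt{1-s^2}\,\theta+sg$ with $s\le1/2$. Over the randomness of $g$,

$$\operatorname{Var}f(\theta')\le s^2\Big(1+\frac{\|u\|^2+\|v\|^2}k\Big),\qquad\mathbb Ef(\theta')=(1-s^2)\Big(f(\theta)+\sum_j\frac{v_j\psi(u_j)}{\sqrt k}\Big),$$

where $\psi(u)=\mathbb E\phi\big(sg_1/\sqrt{1-s^2}-|u|\big)$ for a scalar standard Gaussian $g_1$.

We have $0\le\psi\le s$ and $|\psi'(u)|\le\min(1,s/|u|)$ for $u\neq0$. Treating $|a|\le|u|/2$ and $|a|>|u|/2$ separately gives $|\psi(u+a)-\psi(u)|\le|a|\,\omega(u)$, where $\omega(u)=\min(1,2s/|u|)$. Therefore

$$\Big|\sum_j\frac{v_j\psi(u_j)}{\sqrt k}\Big|\le\Big|\sum_j\frac{v_j^0\psi(u_j^0)}{\sqrt k}\Big|+s\bar\Gamma+\bar\Gamma\Big(\frac1k\sum_j(v^0_j)^2\omega(u_j^0)^2\Big)^{1/2}.$$

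Since $\mathbb E\omega(u^0_j)^2\le Cs$, the right side has second moment at most $Cs\bar\Gamma^2$. Also $|f(\theta)|\le|f(\theta_0)|+\bar\Gamma(\|u^0\|+\|v^0\|+\bar\Gamma)/\sqrt k$, and this bound has second moment at most $C\bar\Gamma^4$. Summing over the inputs,

$$\mathbb E_{\theta_0}\sup_{\|\theta-\theta_0\|\le\bar\Gamma}\mathbb E_g\sum_i\big(f(x_i,\theta')-f(x_i,\theta)\big)^2\le Cn(s\bar\Gamma^2+s^4\bar\Gamma^4).$$

Take $s$ to be a small constant times $\zeta^2/\bar\Gamma^2$, so that the right side is at most $n\zeta^2/8$. With probability at least $1/2$ over $\theta_0$, the supremum is at most $n\zeta^2/2$ and the ball contains some $\theta\in S(\varepsilon)$. In that case $\theta'\in S(2\varepsilon+n\zeta^2)$ with probability at least $1/2$ over $g$.

By (8), the standard Gaussian vector $\sqrt{1-s^2}\,\theta_0+sg$ lies in this set with total probability at least $e^{-\bar\Gamma^2/s^2}/8$. This bounds $K$, and Theorem 1 then bounds $m$.

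*Sharpness.* Take the inputs $x_i=(\cos i\alpha,\sin i\alpha)$ for $i=-1,0,1$, the labels $(0,10,0)$, and $k=\lceil\alpha^{-6}\rceil$. With $w_j$ the rows of $W_1$,

$$F:=f(x_{-1})+f(x_1)-2\cos\alpha\,f(x_0)=\sum_j\frac{v_jb_j}{\sqrt k},\qquad b_j=\phi\big(|w_{j2}|\sin\alpha-|w_{j1}|\cos\alpha\big).$$

For small $\alpha$, a loss of at most $3$ forces $F\le-1$. Under $\gamma$, we have $b_j\le\alpha\|w_j\|$. Moreover $b_j\ne0$ with probability $2\alpha/\pi$, independently of $\|w_j\|$. It follows that $\mathbb Ee^{-\lambda F}\le e^{2\lambda^2\alpha^3}$ whenever $\lambda^2\alpha^2\le k/2$. The choice $\lambda=\alpha^{-3}/4$ gives the bound on $K(3)$. If $m(2)\le\alpha^{-3}$, then $R$ and $\beta$ in Proposition 1 are polynomial in $1/\alpha$, which gives the bound on $m(2)$.

To bound $\Gamma(0)$, consider the neurons with $|v_j|\ge1$ whose three preactivations all exceed $\alpha/10$ in absolute value. For each of the activation patterns $(0,0,1)$, $(0,1,1)$ and $(1,1,1)$, a neuron is of this kind and has that pattern with probability at least $\alpha/C$. So with probability at least $1/2$, the initial outputs are $\mathcal O(1)$ and we can select $N\ge\alpha k/C$ such neurons for each pattern.

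Add $a\sqrt k\,x_0/(Nv_j)$ to $w_j$ for the selected neurons of one pattern. For bounded $a$ these shifts are $\mathcal O(\alpha^2)$, so no activation pattern changes. Output $i$ changes by $a\cos i\alpha$ if the pattern is active at $x_i$, and is otherwise unchanged. The three patterns give a triangular system, so three bounded values of $a$ fit the labels exactly. The squared distance traveled is $\mathcal O(k/N)=\mathcal O(1/\alpha)$. Gaussian concentration now bounds $\Gamma(0)$. □

**Discussion:** Suppose gradient descent fits a dataset with a tanh or GELU network after moving a distance $r\lesssim\sqrt k$, where $k\gtrsim\log n$. By Theorem 3, the same network fits the data almost as well with only $\tilde{\mathcal O}(1+r^2)$ trained parameters, along directions drawn independently of the data. If gradient descent traveled nearly the shortest distance, Proposition 1 shows that this many random directions are also necessary. In this sense the proposal of [16] is correct. Theorem 4 marks its limit: the kink of ReLU can make a solution far closer than its parameter count suggests.

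Our theorems assert that $z$ exists, and do not show that gradient descent over $z$ finds it. We have not optimized the power of the logarithm in Theorem 3. For deep ReLU networks the relation $m\approx K$ still holds, but we do not know the sharp exponent relating these quantities to $\Gamma$.
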